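\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{mybox}{arc=2mm,boxrule=0.6pt,left=6pt,right=6pt,top=6pt,bottom=6pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\gen}{\mathbf{f}}
\newcommand{\err}{\bm{\xi}}

\title{\textbf{A Short Proof of Drifting--Score Alignment in High Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drifting model trains a one-step generator by moving its samples along the difference of two mean-shift fields, usually built from a Laplace kernel. Lai et al.\ proved that in dimension $D$ this difference is a multiple of a kernel-smoothed score-mismatch, up to a mean-square error $\mathcal O(D^{-1})$. Their proof decomposes mean shift into a pre-conditioned score and a covariance residual, and estimates the two separately. We prove the same theorem without the decomposition. Mean shift minus the scaled score is a single kernel-weighted average, and the norm of its integrand is at most the deviation of a pairwise distance from its typical value. The theorem then follows from Jensen's inequality and the triangle inequality, in every dimension and with an explicit constant. Changing one step of the argument removes the hypothesis of bounded features. An example shows that the rate is optimal.
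\end{abstract}

\section{Introduction}

Score-based generative models~\cite{song} sample by following log-density gradients over many steps. Drifting models~\cite{deng} sample in one step and carry out the transport during training: each generated point is attracted to a kernel average of the data and repelled from a kernel average of the model. For a Gaussian kernel, this field is exactly a multiple of a difference of smoothed scores~\cite{weber,lai}. For the Laplace kernel, which is the one used in practice, it is not.

Lai et al.~\cite{lai} showed that the agreement returns in high dimension. Suppose that samples are bounded, lie near a common sphere, and are nearly orthogonal to one another. Their main estimate (Theorem~3 in~\cite{lai}, stated rigorously as Theorem~3$'$) says that the Laplace drifting field is then within $\mathcal O(D^{-1})$ of a scaled score-mismatch in mean square. Their high-dimensional results on gradients, minimizers and practical implementations all rest on it. Its proof uses a decomposition theorem for radial kernels, three lemmas, and a uniform bound on the score.

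This article gives a direct proof. Write the displacement from a query point to a sample as $r\bu$, with length $r$ and direction $\bu$. Mean shift averages $r\bu$. The Laplace score, suitably scaled, averages $\rho\bu$ \emph{with the same weights}, where $\rho$ is any constant we choose. Their difference therefore averages $(r-\rho)\bu$, and we choose $\rho$ to be the typical distance between samples.

The results are as follows.
\begin{mybox}
\begin{itemize}
\item \textbf{Bounded Features:} the full theorem of~\cite{lai} follows from one identity and three elementary estimates (Theorem~\ref{thm:main}).
\item \textbf{Unbounded Features:} the same rate holds without any almost-sure norm bound (Theorem~\ref{thm:unbounded}).
\item \textbf{Optimality:} the rate $D^{-1}$ is attained (Proposition~\ref{prop:sharp}).
\end{itemize}
\end{mybox}
The complete proof of Theorem~\ref{thm:main} is Appendix~\ref{app:main}. It uses only the definitions and assumptions of Section~\ref{sec:prelim}.

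\section{Preliminaries}\label{sec:prelim}

\subsection{Mean-Shift and Score of the Laplace Kernel}

\paragraph{The Two Fields.}
For $\bx,\by\in\R^D$ and a temperature $\tau>0$, write
\[
r:=\|\by-\bx\|,\qquad \bu:=\frac{\by-\bx}{r}\quad(\bu:=\mathbf 0\text{ if }\by=\bx),\qquad k:=e^{-r/\tau},
\]
where $\|\cdot\|$ is the Euclidean norm. Thus $\by-\bx=r\bu$ and $\|\bu\|\le1$. Given a probability distribution $\pi$, let $\E_\pi$ denote expectation over $\by\sim\pi$ with $\bx$ fixed. The \emph{mean-shift field} and the \emph{kernel-induced score} of $\pi$ are
\begin{equation}\label{eq:fields}
\bV_\pi(\bx):=\frac{\E_\pi[k\,(\by-\bx)]}{\E_\pi[k]}=\frac{\E_\pi[k\,r\bu]}{\E_\pi[k]},
\qquad
\bs_\pi(\bx):=\nabla_\bx\log\E_\pi[k]=\frac{\E_\pi[k\,\bu]}{\tau\,\E_\pi[k]}.
\end{equation}
All the integrands are bounded, and $\E_\pi[k]>0$. The kernel is $1/\tau$-Lipschitz in $\bx$, with gradient $k\bu/\tau$ for $\bx\ne\by$. Dominated convergence therefore gives the last equality whenever $\pi(\{\bx\})=0$. At an atom of $\pi$, the last expression defines the score. This is also the diagonal convention of~\cite{lai}.

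\paragraph{The Two Discrepancies.}
Let $p$ be the data distribution, and let $q=q_\gen:=\gen_\#\mathcal N(\mathbf 0,\mathbf I)$ be the law of a generator $\gen$ in a class $\mathcal F$. The drifting field and the score-mismatch are
\[
\Delta_{p,q}:=\bV_p-\bV_q,\qquad \Delta\bs_{p,q}:=\bs_p-\bs_q .
\]

\subsection{High-Dimensional Regime}

The following conditions are Assumptions~1, 2 and~4 of~\cite{lai}, which are exactly the hypotheses of Theorem~3$'$ there. They concern independent $\bx\sim\mu$ and $\by\sim\nu$, for all $\mu,\nu\in\{p\}\cup\{q_\gen:\gen\in\mathcal F\}$. The constants $R_0>0$ and $\sigma,\kappa,B\ge0$ do not depend on $D$, $\mu$ or $\nu$.

\begin{assumption}[Common Shell]\label{ass:shell}
$\E(\|\bx\|^2-R_0^2)^2\le\sigma^2R_0^4/D$.
\end{assumption}

\begin{assumption}[Small Inner Products]\label{ass:ip}
$\E\langle\bx,\by\rangle^2\le\kappa R_0^4/D$.
\end{assumption}

\begin{assumption}[Bounded Features]\label{ass:bounded}
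$\|\bx\|\le B$ almost surely.
\end{assumption}

As in~\cite{lai}, the typical distance and the scaling factor are
\[
\rho:=\sqrt2\,R_0,\qquad C:=\tau\rho .
\]

\section{Bridging Mean-Shift and Score without a Decomposition}

We first state the alignment theorem and the identity behind it (Section~\ref{sec:bounded}). We then drop the norm bound (Section~\ref{sec:unbounded}) and show that the rate cannot be improved (Section~\ref{sec:sharp}).

\subsection{Bounded Features: The Error is a Single Weighted Average}\label{sec:bounded}

The two fields in~\eqref{eq:fields} have the same weights, so we may subtract them under the expectation:
\begin{equation}\label{eq:key}
\err_\pi(\bx):=\bV_\pi(\bx)-C\,\bs_\pi(\bx)=\frac{\E_\pi[k\,(r-\rho)\,\bu]}{\E_\pi[k]}.
\end{equation}
Since $\|\bu\|\le1$, only the scalar $r-\rho$ remains to be estimated. This gives the following result, proved in Appendix~\ref{app:main}.

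\begin{theorem}[Field Alignment; Theorem~3$'$ of~\cite{lai} with an Explicit Constant]\label{thm:main}
Under Assumptions~\ref{ass:shell}--\ref{ass:bounded}, for every $D\ge1$, every $\tau>0$ and every $q=q_\gen$ with $\gen\in\mathcal F$,
\begin{mybox}
\[
\E_{\bx\sim q}\big\|\Delta_{p,q}(\bx)-C\,\Delta\bs_{p,q}(\bx)\big\|^2
\le\frac{8(\sigma+\sqrt\kappa)^2R_0^2\,e^{2B/\tau}}{D}.
\]
\end{mybox}
In particular, if $\tau=\bar\tau D^a$ with $\bar\tau>0$ and $a\ge0$, the error is at most $K/D$, where $K:=8(\sigma+\sqrt\kappa)^2R_0^2e^{2B/\bar\tau}$ depends on neither $D$ nor $\gen$.
\end{theorem}

The hypotheses, the scale $C$, the rate and the uniformity over generators are those of~\cite{lai}. Appendix~\ref{app:cons} records the consequences for gradients, minimizers and cosine similarity.

\subsection{Unbounded Features: The Norm Bound is Unnecessary}\label{sec:unbounded}

Assumption~\ref{ass:bounded} excludes even the Gaussian $\mathcal N(\mathbf 0,R_0^2\mathbf I/D)$, which satisfies the other two assumptions with $\sigma^2=2$ and $\kappa=1$. It also excludes every law perturbed by the Gaussian instance noise that~\cite{lai} uses to study minimizers.

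Our proof needs the assumption only to remove the kernel weights. There is another way to do this. The weight $e^{-r/\tau}$ is within a factor $e^{\rho/\tau}$ of $e^{-|r-\rho|/\tau}$, and weighting by the latter can only decrease the mean of $(r-\rho)^2$. The details are in Appendix~\ref{app:unbounded}.

\begin{theorem}[Field Alignment from Moments Alone]\label{thm:unbounded}
Under Assumptions~\ref{ass:shell} and~\ref{ass:ip}, for every $D\ge1$, every $\tau>0$ and every $q=q_\gen$ with $\gen\in\mathcal F$,
\begin{mybox}
\[
\E_{\bx\sim q}\big\|\Delta_{p,q}(\bx)-C\,\Delta\bs_{p,q}(\bx)\big\|^2
\le\frac{8(\sigma+\sqrt\kappa)^2R_0^2\,e^{2\rho/\tau}}{D}.
\]
\end{mybox}
\end{theorem}

\subsection{Two Nearby Shells: The Rate is Optimal}\label{sec:sharp}

The proof ignores any cancellation among the directions $\bu$, and any cancellation between $p$ and $q$. In the worst case this costs only a constant factor, as we verify in Appendix~\ref{app:sharp}.

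\begin{proposition}[Matching Lower Bound]\label{prop:sharp}
Let $\mu_\lambda$ be uniform on $\{\pm\lambda\mathbf e_1,\dots,\pm\lambda\mathbf e_D\}$, where the $\mathbf e_i$ are the coordinate vectors. Take $q=\mu_1$ and $p=\mu_\lambda$ with $\lambda^2=1+D^{-1/2}$. This pair satisfies Assumptions~\ref{ass:shell}--\ref{ass:bounded} with $(R_0,\sigma,\kappa,B)=(1,1,4,\sqrt2)$. For fixed $\bar\tau>0$, uniformly in $\tau\ge\bar\tau$,
\[
\E_{\bx\sim q}\big\|\Delta_{p,q}(\bx)-\tau\rho\,\Delta\bs_{p,q}(\bx)\big\|^2=\frac1{16D}+\mathcal O(D^{-3/2}).
\]
\end{proposition}

\section{Bridging the Direct Proof and Existing Approaches}

\subsection{Relationship to the Pre-Conditioned-Score Decomposition}

The closest earlier argument, and the only earlier proof of the $\mathcal O(D^{-1})$ bound known to us, is in Appendix~E of Lai et al.~\cite{lai}. To compare the two, write $\E^\bx[\,\cdot\,]:=\E_\pi[k\,\cdot\,]/\E_\pi[k]$.

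\paragraph{What is Removed.}
In our notation, their proof expresses the error as
\[
\err_\pi(\bx)=
\underbrace{\big(\E^\bx[r]-\rho\big)\,\tau\bs_\pi(\bx)}_{\text{pre-conditioner term}}
+\underbrace{\operatorname{Cov}^\bx(r,\bu)}_{\text{residual term}}.
\]
The first term needs a bound on the score and concentration of the pre-conditioner. The second needs a scalar--vector covariance inequality and a bound on a conditional variance. Both estimates end at the same quantity, $\E^\bx(r-\rho)^2$.

Two terms appear because $r$ is first centered at its local mean, which depends on $\bx$ and $\pi$ and must afterwards be compared with $\rho$. Identity~\eqref{eq:key} centers $r$ at $\rho$ from the start, and reaches $\E^\bx(r-\rho)^2$ by one use of Jensen's inequality. Table~\ref{tab:compare} lists the differences.

\paragraph{What is Retained.}
The statement of Theorem~\ref{thm:main}, the scale $C=\tau\rho$, and the insight that distance concentration causes the alignment are due to Lai et al. Both formulas in~\eqref{eq:fields} appear in their paper. So does the score-orthogonal projection of~\eqref{eq:key}, which they use as geometric intuition. Our Steps~2 and~3 reprove their Lemmas~3 and~1 in shorter form. The contributions here are the direct use of~\eqref{eq:key}, the removal of Assumption~\ref{ass:bounded}, and the lower bound.

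\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Ingredient}&\textbf{Lai et al.~\cite{lai}}&\textbf{Appendix~\ref{app:main}}\\
\midrule
Formula for the error&Theorem 2, then recentering at $\rho$&Subtraction in~\eqref{eq:fields}\\
Uniform bound on the score&Step 3&Not needed\\
Concentration of the pre-conditioner&Proof of Theorem 3$'$, part (i)&Not needed\\
Covariance and variance bounds&Lemma 4 and part (ii)&Not needed\\
Removal of the kernel weights&Lemma 3&$e^{-2B/\tau}\le k\le1$\\
Concentration of distances&Lemma 1&Triangle inequality in $L^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Gaussian and General Radial Kernels.}
The same subtraction also yields the two exact identities of~\cite{lai}, whose original proofs are already short. Consider a radial kernel with $\nabla_\bx\log k=\tau^{-2}b(r)(\by-\bx)$. Assume, as is implicit in~\cite{lai}, that the averages below exist and that we may differentiate under the expectation. For any scalar $c$,
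\[
\bV_\pi(\bx)-c\,\tau^2\bs_\pi(\bx)=\E^\bx\big[(1-c\,b(r))(\by-\bx)\big].
\]
For the Gaussian kernel $b\equiv1$, so $c=1$ gives $\bV_\pi=\tau^2\bs_\pi$, the identity of their Theorem~1. For $c=\E^\bx[1/b]$, the right side is $\E^\bx[(1/b-c)\,b\,(\by-\bx)]=\operatorname{Cov}^\bx(1/b,\,b\,(\by-\bx))$, which is their Theorem~2.

\subsection{Relationship to Companion Kernels}

It is classical that mean shift is parallel to the gradient of a density estimate built from a second, ``shadow'' kernel~\cite{cheng,comaniciu}. For the Laplace kernel, the shadow is $\tau(r+\tau)e^{-r/\tau}$. Franz et al.~\cite{franz} use it to construct a conservative drifting field. Lee and Chun~\cite{lee} use it to prove that $\Delta_{p,q}\equiv\mathbf 0$ forces $p=q$. Balasubramanian~\cite{bala} uses it to write the Laplace field as a pre-conditioned score-mismatch plus a residual, on the way to finite-particle rates. These representations involve the score of a different kernel and a position-dependent scale. Theorem~\ref{thm:main} concerns the score of the Laplace kernel itself and a constant scale, and our proof does not use them.

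\section{Conclusion}

Laplace mean shift and the scaled Laplace score average the same directions with the same weights, and differ only in the length attached to each direction. Comparing the lengths directly proves the alignment theorem of Lai et al.\ in a few lines and at the optimal rate. It also isolates the one use of bounded features, which can then be avoided. As in the original proof, the constant is exponential in $1/\tau$, and we have not tried to optimize this dependence.

\begin{thebibliography}{10}\small

\bibitem{song}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
Score-based generative modeling through stochastic differential equations.
In \emph{ICLR}, 2021.

\bibitem{deng}
M.~Deng, H.~Li, T.~Li, Y.~Du, and K.~He.
Generative modeling via drifting.
arXiv:2602.04770, 2026.

\bibitem{weber}
R.~M. Weber.
The score-difference flow for implicit generative modeling.
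\emph{Transactions on Machine Learning Research}, 2023.

\bibitem{lai}
C.-H. Lai, B.~Nguyen, N.~Murata, Y.~Takida, T.~Uesaka, Y.~Mitsufuji, S.~Ermon, and M.~Tao.
A unified view of score-based and drifting models.
arXiv:2603.07514, 2026.

\bibitem{cheng}
Y.~Cheng.
Mean shift, mode seeking, and clustering.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 17(8):790--799, 1995.

\bibitem{comaniciu}
D.~Comaniciu and P.~Meer.
Mean shift: A robust approach toward feature space analysis.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 24(5):603--619, 2002.

\bibitem{franz}
L.~T. Franz, S.~Hoffmann, T.~Weiland, B.~Sch\"olkopf, and G.~Martius.
Drifting fields are not conservative.
arXiv:2604.06333, 2026.

\bibitem{lee}
H.~G. Lee and H.~Chun.
Identifiability and stability of generative drifting in the companion-elliptic kernel family.
arXiv:2604.24196, 2026.

\bibitem{bala}
K.~Balasubramanian.
Finite-particle convergence rates for conservative and non-conservative drifting models.
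arXiv:2605.22795, 2026.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\end{thebibliography}

\appendix

\section{Proof of the High-Dimensional Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi\in\{p,q\}$ and $\err_\pi=\bV_\pi-\tau\rho\,\bs_\pi$.

\medskip\noindent\textbf{Step 1: Subtract the Fields.}
By~\eqref{eq:fields}, Jensen's inequality for the probability weights $k/\E_\pi[k]$, and $\|\bu\|\le1$,
\begin{equation}\label{eq:step1}
\|\err_\pi(\bx)\|^2=\left\|\frac{\E_\pi[k\,(r-\rho)\,\bu]}{\E_\pi[k]}\right\|^2\le\frac{\E_\pi[k\,(r-\rho)^2]}{\E_\pi[k]}.
\end{equation}

\noindent\textbf{Step 2: Remove the Weights.}
Assumption~\ref{ass:bounded} gives $r\le2B$, and hence $e^{-2B/\tau}\le k\le1$, almost surely. So for $q$-almost every $\bx$,
\begin{equation}\label{eq:step2}
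\frac{\E_\pi[k\,(r-\rho)^2]}{\E_\pi[k]}\le e^{2B/\tau}\,\E_\pi(r-\rho)^2 .
\end{equation}

\noindent\textbf{Step 3: Expand the Distance.}
We have $\rho\,|r-\rho|\le|r^2-\rho^2|$ and
$r^2-\rho^2=(\|\bx\|^2-R_0^2)+(\|\by\|^2-R_0^2)-2\langle\bx,\by\rangle$.
The triangle inequality in $L^2(q\otimes\pi)$ and Assumptions~\ref{ass:shell} and~\ref{ass:ip} give
\begin{equation}\label{eq:step3}
\E_{\bx\sim q}\E_\pi(r-\rho)^2\le\frac1{\rho^2}\left(\frac{(2\sigma+2\sqrt\kappa)R_0^2}{\sqrt D}\right)^2=\frac{2(\sigma+\sqrt\kappa)^2R_0^2}{D}.
\end{equation}

Finally, $\|\Delta_{p,q}-C\Delta\bs_{p,q}\|^2=\|\err_p-\err_q\|^2\le2\|\err_p\|^2+2\|\err_q\|^2$. Averaging over $\bx\sim q$ and applying \eqref{eq:step1}--\eqref{eq:step3} to each term proves the bound. The last assertion of the theorem follows from $\bar\tau D^a\ge\bar\tau$.
\end{proof}

\section{Proofs of the Extension and the Lower Bound}

\subsection{Unbounded Features}\label{app:unbounded}

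\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Only Step~2 used Assumption~\ref{ass:bounded}, so it suffices to prove~\eqref{eq:step2} with $\rho$ in place of $B$. Fix $\bx$, and put $t:=|r-\rho|$ and $m:=(\E_\pi t^2)^{1/2}$. Assumption~\ref{ass:shell} ensures $m<\infty$. Pointwise,
\[
(t^2-m^2)\big(e^{-t/\tau}-e^{-m/\tau}\big)\le0 .
\]
Taking expectations gives $\E_\pi[t^2e^{-t/\tau}]\le m^2\,\E_\pi[e^{-t/\tau}]$, a case of Chebyshev's classical inequality for oppositely ordered functions~\cite[\S2.17]{hlp}. Since $|t-r|\le\rho$, the ratio $k/e^{-t/\tau}$ lies in $[e^{-\rho/\tau},e^{\rho/\tau}]$. Therefore
\[
\frac{\E_\pi[k\,t^2]}{\E_\pi[k]}
\le e^{2\rho/\tau}\,\frac{\E_\pi[t^2e^{-t/\tau}]}{\E_\pi[e^{-t/\tau}]}
\le e^{2\rho/\tau}\,\E_\pi t^2.\qedhere
\]
\end{proof}

\subsection{Two Nearby Shells}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
All squared norms lie in $[1,1+D^{-1/2}]\subset[1,2]$. Two independent samples share an axis with probability $1/D$ and are otherwise orthogonal, so $\E\langle\bx,\by\rangle^2\le4/D$. This verifies the assumptions, and $\rho=\sqrt2$.

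Let $D\ge2$, let $\bx$ be in the support of $q$, and consider any $\lambda\in[1,\sqrt2]$. The $2D-2$ atoms of $\mu_\lambda$ orthogonal to $\bx$ are all at distance $\ell:=\sqrt{1+\lambda^2}$ from it. They have equal kernel weights, and their directions $\bu$ average to $-\bx/\ell$. The other two atoms have total normalized weight at most $e^{2B/\bar\tau}/D$, and $|r-\rho|\le\sqrt2$ at every atom. Hence~\eqref{eq:key} gives
\[
\err_{\mu_\lambda}(\bx)=\big(\sqrt2/\ell-1\big)\bx+\mathcal O(D^{-1}),
\]
where the remainder is bounded in Euclidean norm, uniformly in $\bx$, $\lambda$ and $\tau\ge\bar\tau$. The coefficient of $\bx$ vanishes for $\lambda=1$. For $\lambda^2=1+D^{-1/2}$ it equals
$(1+\tfrac12D^{-1/2})^{-1/2}-1=-\tfrac14D^{-1/2}+\mathcal O(D^{-1})$.
Thus $\err_p(\bx)-\err_q(\bx)=-\bx/(4\sqrt D)+\mathcal O(D^{-1})$, and the claim follows since $\|\bx\|=1$.
\end{proof}

\section{Consequences of Field Alignment}\label{app:cons}

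For completeness, we record the deductions that~\cite{lai} makes from field alignment. Let $\tau=\bar\tau D^a$, and write $\|\cdot\|_q$ for the $L^2(q)$ norm. Either theorem gives $\|\Delta_{p,q}-C\Delta\bs_{p,q}\|_q^2\le K/D$, with $\rho$ replacing $B$ in $K$ for Theorem~\ref{thm:unbounded}. The three bounds below therefore do not need bounded features.

\paragraph{Gradient Alignment.}
Let $\mathbf J$ be the Jacobian of the generator with respect to its parameters, and suppose that $\E\|\mathbf J\|_{\mathrm{op}}^2\le J_2$. With step size $\eta$, the drifting and score-transport updates are $-2\eta\,\E[\mathbf J^\top\Delta_{p,q}]$ and $-2\eta\,\E[\mathbf J^\top C\Delta\bs_{p,q}]$, where the fields are evaluated at the generated sample. By Cauchy--Schwarz, the updates differ in norm by at most $2\eta\sqrt{J_2K/D}$.

\paragraph{Minimizer Alignment.}
If some generator has law $p$, then every minimizer of the drifting loss $\|\Delta_{p,q}\|_q^2$ has loss zero. Its reverse Fisher discrepancy therefore satisfies
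\[
\|\Delta\bs_{p,q}\|_q^2\le\frac{K}{C^2D}=\frac{K}{\rho^2\bar\tau^2D^{1+2a}}.
\]

\paragraph{Cosine Similarity.}
Suppose that both fields are nonzero in $L^2(q)$. Denote $\Delta_{p,q}$ and $C\Delta\bs_{p,q}$ by $\mathbf a$ and $\mathbf b$, ordered so that $\gamma:=\|\mathbf a\|_q\ge\|\mathbf b\|_q$. The unit vectors $\mathbf a/\gamma$ and $\mathbf b/\|\mathbf b\|_q$ are each within $\|\mathbf a-\mathbf b\|_q/\gamma$ of $\mathbf b/\gamma$. Hence
\[
1-\cos\angle(\Delta_{p,q},\Delta\bs_{p,q})
=\frac12\left\|\frac{\mathbf a}{\gamma}-\frac{\mathbf b}{\|\mathbf b\|_q}\right\|_q^2\le\frac{2K}{\gamma^2D}.
\]
This is a quantitative form of Corollary~3.1 in~\cite{lai}.

We keep $\gamma$ explicit because, under Assumptions~\ref{ass:shell}--\ref{ass:bounded}, it cannot stay bounded below as $D$ grows. Indeed, put $w(\by):=k/\E_\pi[k]\le e^{2B/\tau}$ and let $\by,\by'\sim\pi$ be independent. For $q$-almost every $\bx$,
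\[
\|\bx+\bV_\pi(\bx)\|^2=\E\big[w(\by)w(\by')\langle\by,\by'\rangle\big]\le e^{4B/\tau}R_0^2\sqrt{\kappa/D}.
\]
So $\|\Delta_{p,q}\|_q^2=\mathcal O(D^{-1/2})$, and Theorem~\ref{thm:main} gives $\gamma^2=\mathcal O(D^{-1/2})$. The cosine bound yields asymptotic alignment whenever $\gamma^2D\to\infty$.

\end{document}
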